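\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\re}{\operatorname{Re}}

\title{$H^\infty$-control problem for a singular parabolic system beyond the Hardy constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a parabolic system in a smooth bounded domain of $\R^N$, $N\geq3$, with an interior inverse-square potential above the Hardy constant and a bounded convection field of bounded divergence. Without control, the system is ill-posed in the energy space. We prove that an unbounded state feedback acting on a measurable set can solve the $H^\infty$-control problem, at some level, if and only if this set has positive lower Lebesgue density at the pole. Every level above the optimal one is then reached by means of a Riccati inequality. As an application, we stabilize the singular solution of the Gelfand problem in the unit ball of $\R^3$, for small data and disturbances.
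\end{abstract}

\section{Introduction}

The purpose of $H^\infty$-control is to find a feedback which stabilizes a system and keeps the $L^2$-gain from an unknown disturbance to a given output below a level $\gamma$. The problem was formulated by Zames \cite{zames}. Its state-space solution by Riccati equations \cite{DGKF,KPR} was carried over to infinite dimensions in, e.g., \cite{barbu,vanKeulen}. These extensions start from the semigroup generated by the uncontrolled equation.

This paper concerns the Dirichlet problem for
\begin{equation}\label{eq:first}
y_t-\Delta y-\lambda\frac{y}{|x|^2}-a(x)y-v\cdot\nabla y=\chi_{\omega_1}w+\chi_{\omega_2}u\quad\text{in }(0,\infty)\times\Om .
\end{equation}
Here $\Om\subset\R^N$, $N\geq3$, is smooth, bounded, connected and contains the origin, and $a$, $v$, $\nabla\cdot v$ are bounded. The disturbance $w$ and the control $u$ act on measurable sets $\omega_1$ and $\omega_2$. The behavior of \eqref{eq:first} is governed by the optimal constant in the Hardy inequality
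\begin{equation}\label{eq:hardy}
\int_\Om|\nabla y|^2dx\geq H_N\int_\Om\frac{y^2}{|x|^2}dx,\quad y\in H_0^1(\Om),\qquad H_N=\frac{(N-2)^2}{4}.
\end{equation}
Marinoschi \cite{marinoschi} studied the $H^\infty$-control problem for $\lambda<H_N$. Cazacu, Marinoschi and Rugin\u{a} \cite{CMR}, working with a scalar control, added the convection and reached $\lambda=H_N$ for small $v$.

We take up the remaining range $\lambda>H_N$. There, by the theorem of Baras and Goldstein \cite{BG}, the heat equation with potential $\lambda/|x|^2$ has no nontrivial nonnegative solution, even for a short time. This range occurs in combustion theory. The linearization of the Gelfand equation at its singular steady state has $\lambda=2(N-2)$, which exceeds $H_N$ exactly when $3\leq N\leq9$, see \cite{BV,PV}.

For $\lambda\leq H_N$, the heat equation with this potential is null controllable from any nonempty open set \cite{ervedoza,VZ}. See also \cite{cazacu} for a pole on the boundary and \cite{LWZ} for measurable control sets. For $\lambda>H_N$, the closest earlier result is due to Ervedoza \cite{ervedoza}: if $0\notin\overline{\omega_2}$, the equations with potentials $\lambda/(|x|^2+\eps^2)$ cannot be stabilized uniformly in $\eps$. Similar obstructions for other singular potentials are proved in \cite{BZ,KR}. At the other extreme, if $\omega_2$ is a neighborhood of the origin, the control can simply cancel the singularity. We know of no earlier criterion covering the sets in between, such as cones or cusps.

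Let $\B_r$ be the open ball of radius $r$ centered at $0$. We call a measurable set $\omega\subset\Om$ \emph{thick} if
\begin{equation}\label{eq:thick}
\liminf_{r\to0}\frac{|\omega\cap\B_r|}{|\B_r|}>0,
\end{equation}
and \emph{thin} otherwise. An open cone with vertex $0$ is thick, however narrow it is, while a cusp is thin. A thick set may be nowhere dense. Our main result, contained in Theorems \ref{thm:thick} and \ref{thm:thin}, is that \emph{for every $\lambda>H_N$ and every thick $\omega_1$, the following are equivalent:}
\begin{enumerate}[(1)]
\item \emph{the control set $\omega_2$ is thick;}
\item \emph{for each $w\in L^2$, some $u\in L^2$ produces a finite energy solution of \eqref{eq:first} with $y(0)=0$ on some time interval;}
\item \emph{for some $\gamma$, a state feedback solves the $H^\infty$-control problem for \eqref{eq:first}, with an exponentially stable analytic closed-loop semigroup on $L^2(\Om)$;}
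\item \emph{the optimal levels for the potentials $\lambda/(|x|^2+\eps^2)$, $0<\eps\leq1$, are bounded.}
\end{enumerate}
No smallness is required of $\lambda-H_N$ or $v$, and the equivalence of (1) and (3) holds for every $\omega_1$. The feedback in (3) is necessarily unbounded. It is obtained from a Riccati inequality, at every level above the infimum available to a controller who knows the whole disturbance in advance.

Condition \eqref{eq:thick} is a dilation analogue of the thickness condition for the heat equation in $\R^N$ \cite{EV,WWZZ}. It is the relevant one because $w$ and $u$ scale in the same way, so that the gain from $w$ to $u$ is invariant under the parabolic dilations which preserve the inverse-square potential.

In Section 2 we prove an $H^\infty$ theorem for operators which need not generate a semigroup. Sections 3 and 4 treat thick and thin control sets. Section 5 gives a sharp lower bound for the optimal level when both sets have a positive density at $0$. Section 6 contains the application to the Gelfand equation, which is local and restricted to $N=3$.

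\section{$H^\infty$-control problem formulation and preliminaries}

Let $H,U,W,Z$ be real Hilbert spaces, identified with their duals. Their norms and scalar products are written $\|\cdot\|$ and $(\cdot,\cdot)$. We write $L^q(X)=L^q(\R_+;X)$, and $\|\cdot\|_{L^2}$ for the norm of $L^2(X)$ when $X$ is one of these spaces or $Z\times U$. Let $\Y\subset H$ be a Hilbert space with dense and continuous injection, so that $\Y\subset H\subset\Y'$. We study the system
\begin{equation}\label{eq:sys}
y'=Ay+B_1w+B_2u,\qquad z=(C_1y,u).
\end{equation}
Thus $\|z\|^2=\|C_1y\|^2+\|u\|^2$, as in \cite{CMR,marinoschi}. Trajectories starting from rest are taken in
\[
\E=\{y\in L^2(\Y)\cap H^1(\R_+;H);\ y(0)=0\}.
\]
We use two hypotheses, the first of which is in force throughout.

\medskip
\noindent$(i_1)$ $A\in L(\Y,H)$, $B_1\in L(W,H)$, $B_2\in L(U,H)$ and $C_1\in L(H,Z)$.

\medskip
\noindent$(i_2)$ There is $K$ such that for every $f\in L^2(H)$ one can find $y\in\E$ and $u\in L^2(U)$ with
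\begin{equation}\label{eq:i2}
y'=Ay+B_2u+f,\qquad\|y\|_{L^2(\Y)}+\|u\|_{L^2}\leq K\|f\|_{L^2}.
\end{equation}

\begin{definition}
A level $\gamma>0$ is attainable if there is $K$ such that, for every $w\in L^2(W)$, system \eqref{eq:sys} has a solution $(y,u)\in\E\times L^2(U)$ with
\[
\|z\|_{L^2}\leq\gamma\|w\|_{L^2},\qquad\|y\|_{L^2(\Y)}\leq K\|w\|_{L^2}.
\]
The optimal level $\gamma^*\in[0,\infty]$ is the infimum of the attainable levels.
\end{definition}

In this definition $u$ may depend on $w$ in any way, neither linear nor causal. Working with control-state pairs for an ill-posed equation goes back to Lions \cite{lions}.

\begin{definition}
A linear operator $F:D(F)\subset\Y\to U$ is a stabilizing feedback if $\Lambda_F=A+B_2F$, with domain $D(F)$, generates an exponentially stable analytic $C_0$-semigroup on $H$ and $F\Lambda_F^{-1}\in L(H,U)$.
\end{definition}

For such $F$, the closed graph theorem gives $\Lambda_F^{-1}\in L(H,\Y)$. By de Simon's theorem \cite{deSimon}, bounded analytic semigroups on Hilbert spaces have maximal $L^q$-regularity. Hence the solution of $y'=\Lambda_Fy+f$, $y(0)=0$, satisfies
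\begin{equation}\label{eq:maxreg}
\|y'\|_{L^q(H)}+\|\Lambda_Fy\|_{L^q(H)}+\|y\|_{L^q(\Y)}+\|Fy\|_{L^q(U)}\leq C_q\|f\|_{L^q(H)},\quad1<q<\infty.
\end{equation}
Taking $f=B_1w$, we get a bounded operator $G_Fw=(C_1y,Fy)$ from $L^2(W)$ to $L^2(Z\times U)$. We say that $F$ \emph{solves the $H^\infty$-control problem at level $\gamma$} if it is stabilizing and $\|G_F\|<\gamma$.

\begin{theorem}\label{thm:abstract}
Assume $(i_1)$. A stabilizing feedback exists if and only if $(i_2)$ holds. In that case $\gamma^*<\infty$, and for $\gamma>0$ the following are equivalent:
\begin{enumerate}[(a)]
\item $\gamma>\gamma^*$;
\item there are $\delta>0$ and a positive self-adjoint operator $P$ in $H$, with bounded inverse and $D(P)\subset\Y$, such that, for all $y\in D(P)$,
\begin{equation}\label{eq:riccati}
2(Ay,Py)-\|B_2^*Py\|^2+\gamma^{-2}\|B_1^*Py\|^2+\|C_1y\|^2\leq-\delta\|Py\|^2;
\end{equation}
\item the $H^\infty$-control problem is solvable at level $\gamma$.
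\end{enumerate}
For any $P$ as in (b), a solution is $\tilde F=-B_2^*P$, with domain $D(P)$.
\end{theorem}

The proof applies the dissipation inequality of Willems \cite{willems} to the adjoint system and inverts the resulting operator, as is done for Gramian feedbacks \cite{komornik}. Related infinite-dimensional theories, with unbounded solutions or without a generator, are found in \cite{AKP,OS,reis}. The point used here is that a small multiple of the norm of $\Y$, added to the output, forces the range of $P^{-1}$ into $\Y$.

\begin{proof}
If $F$ is stabilizing, \eqref{eq:maxreg} gives $(i_2)$ and $\gamma^*\leq\|G_F\|$. In particular, (c) implies (a). If $(i_2)$ holds, then
\begin{equation}\label{eq:gammabound}
\gamma^*\leq K\big(1+\|C_1\|_{L(\Y,Z)}\big)\|B_1\|.
\end{equation}
So it suffices to prove (a)$\Rightarrow$(b)$\Rightarrow$(c) under $(i_2)$.

\emph{Step 1. A positive functional.} Assume (a). Choose an attainable level $\gamma_0<\gamma$, with constant $K_0$, and $\eta>0$ such that $\gamma_1^2:=\gamma_0^2+\eta K_0^2<\gamma^2$. Equip $\Y$ with the equivalent norm
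\[
|y|^2=\|C_1y\|^2+\eta\|y\|_\Y^2,
\]
and let $|\cdot|_*$ be the dual norm. We have $A^*\in L(H,\Y')$. For $p\in H^1(\R_+;H)$, set
\[
\mathcal N(p)=\int_0^\infty\big(|p'+A^*p|_*^2+\|B_2^*p\|^2\big)dt.
\]
If $y\in\E$ and $y'=Ay+B_2u+f$, integration by parts gives
\begin{equation}\label{eq:duality}
\int_0^\infty(f,p)\,dt=-\int_0^\infty\big(\langle p'+A^*p,y\rangle_{\Y',\Y}+(B_2^*p,u)\big)dt.
\end{equation}
Apply this first to a trajectory attaining $\gamma_0$ for $w=B_1^*p$, and then to a trajectory given by $(i_2)$ for $f=p$. The Cauchy--Schwarz inequality yields, for some $K_1$,
\begin{equation}\label{eq:obs}
\|B_1^*p\|_{L^2}^2\leq\gamma_1^2\,\mathcal N(p),\qquad\|p\|_{L^2}^2\leq K_1\mathcal N(p).
\end{equation}
Fix $\delta>0$ with $\kappa:=1-\gamma_1^2/\gamma^2-\delta K_1>0$, and put $\mathcal R=B_2B_2^*-\gamma^{-2}B_1B_1^*-\delta I$. Then
\[
J(p):=\int_0^\infty\big(|p'+A^*p|_*^2+(\mathcal Rp,p)\big)dt\geq\kappa\,\mathcal N(p).
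\]
For $\phi\in H$, define
\[
q(\phi)=\inf\{J(p);\ p\in H^1(\R_+;H),\ p(0)=\phi\}.
\]
This is the square of a quotient of a Hilbert seminorm, hence a nonnegative quadratic form. Since $q(\phi)\leq J(e^{-t}\phi)\leq C\|\phi\|^2$, we have $q(\phi)=(Q\phi,\phi)$ with $Q=Q^*\in L(H,H)$. By \eqref{eq:obs}, $\mathcal N(p)$ dominates the squared norm of $p$ in $H^1(\R_+;\Y')$, and therefore $|p(0)|_*^2$, up to a constant. Thus $Q$ is injective, and $P=Q^{-1}$ is positive and self-adjoint.

\emph{Step 2. The Riccati inequality.} Let $\phi,\psi\in H$. Follow the path $\phi+t\psi$ for $0\leq t\leq h$, and continue it by an arbitrary path starting at $\phi+h\psi$. This gives
\[
q(\phi)\leq h\big(|\psi+A^*\phi|_*^2+(\mathcal R\phi,\phi)\big)+O(h^2)+q(\phi+h\psi).
\]
Subtracting $q(\phi)$, dividing by $h$ and letting $h\to0$, we find
\begin{equation}\label{eq:diss}
0\leq|\psi+A^*\phi|_*^2+(\mathcal R\phi,\phi)+2(Q\phi,\psi).
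\end{equation}
Using $\pm\psi$, we see that $|(Q\phi,\psi)|\leq C$ whenever $\|\phi\|\leq1$ and $|\psi|_*\leq1$. Since $H$ is dense in $\Y'$, it follows that $Q\in L(H,\Y)$ and that \eqref{eq:diss} extends to all $\psi\in\Y'$. Minimizing over $\xi=\psi+A^*\phi\in\Y'$, we obtain
\[
0\leq-|Q\phi|^2-2(AQ\phi,\phi)+(\mathcal R\phi,\phi).
\]
With $y=Q\phi$, this implies \eqref{eq:riccati}. So (b) holds.

\emph{Step 3. The closed loop.} Assume (b) and put $Q=P^{-1}$. By the closed graph theorem, $Q\in L(H,\Y)$. Hence $\mathcal M=B_2B_2^*-AQ$ is bounded on $H$, and \eqref{eq:riccati} reads, after complexification,
\begin{equation}\label{eq:coercive}
2\re(\mathcal M\phi,\phi)\geq\|B_2^*\phi\|^2+\|C_1Q\phi\|^2+\gamma^{-2}\|B_1^*\phi\|^2+\delta\|\phi\|^2.
\end{equation}
The closed-loop operator is $\Lambda=A-B_2B_2^*P=-\mathcal MP$, so $\mu-\Lambda=(\mu Q+\mathcal M)P$. For $\re\mu\geq0$, the Lax--Milgram lemma shows that $\mu Q+\mathcal M$ is invertible, with inverse of norm at most $2/\delta$. Therefore $\mu-\Lambda$ is invertible and
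\[
\|(\mu-\Lambda)^{-1}\|\leq\frac{2\|Q\|}{\delta},\qquad|\mu|\,\|(\mu-\Lambda)^{-1}\|\leq1+\frac{2\|\mathcal M\|}{\delta}.
\]
As $D(P)$ is dense, $\Lambda$ generates an exponentially stable analytic $C_0$-semigroup \cite[Sections 1.7 and 2.5]{pazy}. Also $\tilde F\Lambda^{-1}=B_2^*\mathcal M^{-1}$ is bounded, so $\tilde F$ is stabilizing.

Finally, extend a closed-loop trajectory with $y(0)=0$ by zero to $t<0$ and take its Fourier transform in time. Then $\phi=P\hat y(\tau)$ solves $(i\tau Q+\mathcal M)\phi=B_1\hat w(\tau)$. With $\delta_1=\delta/(1+\|B_1\|^2)$, inequality \eqref{eq:coercive} gives
\[
\|\hat z\|^2\leq2\re(\hat w,B_1^*\phi)-(\gamma^{-2}+\delta_1)\|B_1^*\phi\|^2\leq\frac{\|\hat w\|^2}{\gamma^{-2}+\delta_1}.
\]
By Plancherel's theorem, $\|G_{\tilde F}\|<\gamma$.
\end{proof}

We shall also need the following case of a theorem of Escauriaza and Fern\'andez.

\begin{theorem}[\cite{EF}]\label{thm:EF}
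Let $I$ be an open interval and $\OO\subset\R^N$ be open and connected. Suppose that $p$, $p_t$, $\nabla p$, $D^2p$ belong to $L^q_{\rm loc}(I\times\OO)$ for all $q<\infty$ and that $|p_t+\Delta p|\leq C(|p|+|\nabla p|)$. If, at some $(t_0,x_0)\in I\times\OO$,
\[
p(t,x)=O\big((|x-x_0|+|t-t_0|^{1/2})^k\big)\quad\text{for every }k,
\]
then $p(t_0,\cdot)=0$ in $\OO$.
\end{theorem}

\section{The thick case}

From now on, $\Om\subset\R^N$, $N\geq3$, is open, bounded and connected, with smooth boundary $\Gamma$ and $0\in\Om$. We assume that
\begin{equation}\label{eq:coeff}
\lambda>H_N,\qquad a\in L^\infty(\Om),\qquad v\in(L^\infty(\Om))^N,\qquad\nabla\cdot v\in L^\infty(\Om).
\end{equation}
For measurable sets $\omega_1,\omega_2,\Om_C\subset\Om$, we take $H=U=W=Z=L^2(\Om)$ and
\[
B_1w=\chi_{\omega_1}w,\qquad B_2u=\chi_{\omega_2}u,\qquad C_1y=\chi_{\Om_C}y.
\]
The singular system and its regularizations are treated together. For $0\leq\eps\leq1$, put
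\[
\rho=(|x|^2+\eps^2)^{1/2},\qquad A_\eps y=\Delta y+\lambda\rho^{-2}y+ay+v\cdot\nabla y.
\]
By \eqref{eq:hardy}, $A_\eps\in L(H_0^1(\Om),H^{-1}(\Om))$. We choose the natural domain
\[
\Y=D(A_\eps)=\{y\in H_0^1(\Om);\ A_\eps y\in H\},\qquad\|y\|_\Y^2=\|\nabla y\|^2+\|A_\eps y\|^2.
\]
It is a Hilbert space containing $C_c^\infty(\Om\setminus\{0\})$, so $(i_1)$ holds. We denote the optimal level by $\gamma_\eps^*$.

This choice includes all trajectories of finite energy. Indeed, suppose that $y\in L^2(H_0^1(\Om))$, $y(0)=0$ and $y'=A_\eps y+f$ with $f\in L^2(H)$. Take the Fourier transform in time, test with $\overline{\hat y}$ and keep the imaginary part. This gives $\|y'\|_{L^2}\leq\|f+ay+v\cdot\nabla y\|_{L^2}$, whence $y\in\E$.

The main result of this section is the following.

\begin{theorem}\label{thm:thick}
Assume \eqref{eq:coeff} and let $\omega_2$ be thick. Then $\sup_{0\leq\eps\leq1}\gamma_\eps^*<\infty$. For every $\eps\in[0,1]$, the $H^\infty$-control problem for $A_\eps$ is solvable at level $\gamma$ if and only if $\gamma>\gamma_\eps^*$. A solution is
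\[
\tilde Fy=-\chi_{\omega_2}Py,
\]
where $P$ is as in Theorem \ref{thm:abstract}(b) with $A=A_\eps$.
\end{theorem}

In particular, let $\eps=0$ and $w=0$. For every $y_0\in L^2(\Om)$, the closed-loop solution is global, belongs to $H_0^1(\Om)$ for $t>0$ and decays exponentially. For such general data, our bound on the control near $t=0$ is $\|u(t)\|\leq C\|y_0\|/t$.

We have to check $(i_2)$, uniformly in $\eps$. We first solve the equation approximately on one cylinder, with a solution that can be extended by zero. The next lemma is a Runge-type density statement. Its passage from a set of positive measure to a zero of infinite order follows the idea of \cite{FG}.

\begin{lemma}\label{lem:dense}
Let $\OO\subset\R^N$ be open, bounded and connected, and let $\A=\Delta+b\cdot\nabla+c$, with $b$, $\nabla\cdot b$, $c$ bounded on $\OO$. Let $m\in L^\infty(\OO)$, $m\neq0$. Then the functions $y_t-\A y-mu$, with $y,u\in C_c^\infty((0,2)\times\OO)$, are dense in $L^2((0,2)\times\OO)$.
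\end{lemma}

\begin{proof}
Let $p$ be orthogonal to all these functions. Then $p=0$ a.e. in $(0,2)\times E$, where $E=\{m\neq0\}$, and
\[
p_t+\Delta p=\nabla\cdot(bp)-cp
\]
in distributions. Interior regularity for the heat operator gives $\nabla p\in L^2_{\rm loc}$. The right-hand side therefore equals $b\cdot\nabla p+(\nabla\cdot b-c)p$. Iterating the interior $L^q$ estimates \cite{LSU}, we see that $p$ has the regularity required in Theorem \ref{thm:EF}.

Let $x_0\in\OO$ be a density point of $E$, let $t_0\in(0,2)$, and put $\mathcal C_r=(t_0-r^2,t_0+r^2)\times(x_0+\B_r)$. For small $r$, the local maximum estimate \cite{LSU} gives
\[
\sup_{\mathcal C_r}|p|^2\leq\frac{C}{|\mathcal C_{2r}|}\iint_{\mathcal C_{2r}}p^2\,dx\,dt\leq C\,\frac{|(x_0+\B_{2r})\setminus E|}{|\B_{2r}|}\,\sup_{\mathcal C_{2r}}|p|^2.
\]
The last fraction tends to zero with $r$. By iteration, $\sup_{\mathcal C_r}|p|=O(r^k)$ for every $k$. Theorem \ref{thm:EF} gives $p(t_0,\cdot)=0$, and $t_0$ was arbitrary.
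\end{proof}

\begin{lemma}\label{lem:local}
Let $\OO$ be open, bounded, connected and smooth. Let $\Sigma$ be a union, possibly empty, of components of $\partial\OO$, and let $S\subset\OO\cup\Sigma$ be compact. Put
\[
\mathbb X=\{y\in L^2(0,2;H^2(\OO)\cap H_0^1(\OO))\cap H^1(0,2;L^2(\OO));\ y(0)=0\}.
\]
For all $M,\theta,\eta>0$ there is $C$ with the following property. Let $\A=\Delta+b\cdot\nabla+c$ with $|b|,|\nabla\cdot b|,|c|\leq M$, let $E\subset\OO$ be measurable with $|E|\geq\theta$, and let $f\in L^2$ be supported in $[0,1]\times S$. Then there are $u\in L^2$ and $y\in\mathbb X$, with $y$ supported in a compact subset of $[0,2)\times(\OO\cup\Sigma)$, such that
\[
\|y_t-\A y-\chi_Eu-f\|_{L^2}\leq\eta\|f\|_{L^2},\qquad\|y\|_{\mathbb X}+\|u\|_{L^2}\leq C\|f\|_{L^2}.
\]
Here $L^2$ stands for $L^2((0,2)\times\OO)$.
\end{lemma}

\begin{proof}
Suppose that the conclusion fails, with $C=n$, for some $\A_n$, $E_n$ and $f_n$ with $\|f_n\|_{L^2}=1$. Along a subsequence, $f_n\rightharpoonup f$ in $L^2$, and $b_n$, $\nabla\cdot b_n$, $c_n$, $\chi_{E_n}$ converge weakly-$*$ in $L^\infty$ to $b$, $\nabla\cdot b$, $c$, $m$. We have $\int_\OO m\,dx\geq\theta$. Lemma \ref{lem:dense}, applied to the limit operator $\A$, provides $y,u\in C_c^\infty((0,2)\times\OO)$ such that
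\[
e:=y_t-\A y-mu-f\quad\text{satisfies}\quad\|e\|_{L^2}\leq\eta/2.
\]
The functions $e_n=y_t-\A_ny-\chi_{E_n}u-f_n$ converge weakly to $e$. They and $e$ are supported in a fixed compact subset of $[0,2)\times(\OO\cup\Sigma)$. Choose a smooth $\zeta$, equal to $1$ on this subset and compactly supported in $[0,2)\times(\OO\cup\Sigma)$.

Let $\xi_n\in\mathbb X$ solve $\partial_t\xi_n-\Delta\xi_n=e-e_n$. Then $\xi_n\rightharpoonup0$ in $\mathbb X$. By the Aubin--Lions lemma, $\xi_n\to0$ in $L^2(0,2;H^1(\OO))$. Hence $y_n=y+\zeta\xi_n$ satisfies
\[
\partial_ty_n-\A_ny_n-\chi_{E_n}u-f_n=e_n+\zeta(e-e_n)+o(1)=e+o(1)\quad\text{in }L^2.
\]
The pairs $(y_n,u)$ are bounded in $\mathbb X\times L^2$, and $y_n$ has the required support. For large $n$, this is a contradiction.
\end{proof}

We now add up such local solutions over all scales. Let $\V_\eps$ be the Hilbert space of all $y\in H^2(\Om)\cap H_0^1(\Om)$ for which
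\[
\|y\|_{\V_\eps}^2=\|D^2y\|^2+\|\rho^{-1}\nabla y\|^2+\|\rho^{-2}y\|^2<\infty.
\]

\begin{lemma}\label{lem:global}
Let $\omega_2$ be thick, $0\leq\eps\leq1$, and $\A=\Delta+b\cdot\nabla+c$, where
\begin{equation}\label{eq:critical}
\rho|b|+\rho^2|\nabla\cdot b|+\rho^2|c|\leq M\quad\text{in }\{x\in\Om;\ \rho(x)>0\}.
\end{equation}
Then $(i_2)$ holds for $A=\A$, $B_2=\chi_{\omega_2}$ and $\Y=\V_\eps$, with $K$ depending only on $\Om$, $\omega_2$ and $M$.
\end{lemma}

\begin{proof}
Choose $r_0,\theta>0$ such that $\overline{\B_{2r_0}}\subset\Om$ and $|\omega_2\cap\B_r|\geq2\theta r^N$ for $r\leq r_0$. Choose $\sigma\in(0,1/2)$ with $|\B_\sigma|\leq\theta$. Put $r_j=2^{-j}r_0$ for $j\geq0$, and $r_{-1}=r_0$. Let $n$ be the least integer $n\geq0$ with $r_n\leq\eps$, and $n=\infty$ if $\eps=0$. Define
\begin{align*}
S_{-1}&=\overline\Om\setminus\B_{r_0},&\OO_{-1}&=\Om\setminus\overline{\B_{\sigma r_0}},\\
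S_j&=\{r_j/2\leq|x|\leq r_j\},&\OO_j&=\{\sigma r_j<|x|<2r_j\}\quad(0\leq j<n),\\
S_n&=\overline{\B_{r_n}},&\OO_n&=\B_{2r_n}\quad(\text{if }n<\infty).
\end{align*}
The sets $S_j$ partition $\Om$ up to a null set. Each $\OO_j$ is connected, and
\begin{equation}\label{eq:scales}
|\omega_2\cap\OO_j|\geq\theta r_j^N,\qquad\rho\geq\sigma r_j\ \text{ in }\OO_j.
\end{equation}
There is $m_0$, depending only on $\sigma$, such that every point lies in at most $m_0$ of the cylinders
\[
\mathcal C_{jk}=(kr_j^2,(k+2)r_j^2)\times\OO_j,\qquad k=0,1,2,\dots
\]
Fix $\eta=1/(2\sqrt{m_0})$.

Given $f\in L^2(H)$, let $f_{jk}$ be equal to $f$ on $(kr_j^2,(k+1)r_j^2)\times S_j$ and to zero elsewhere. On $\mathcal C_{jk}$ make the change of variables
\[
t=r_j^2(k+\tilde t),\qquad x=r_j\tilde x,\qquad y=r_j^2\tilde y,\qquad u=\tilde u,\qquad f_{jk}=\tilde f.
\]
The coefficients become $r_jb$ and $r_j^2c$, and the divergence of the drift becomes $r_j^2\nabla\cdot b$. By \eqref{eq:critical} and \eqref{eq:scales}, these are bounded by $M/\sigma^2$, and the rescaled control set has measure at least $\theta$. The rescaled pair $(S_j,\OO_j)$ is one of only three pairs.

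Apply Lemma \ref{lem:local}, with $\Sigma$ the rescaled $\Gamma$ if $j=-1$ and $\Sigma=\emptyset$ otherwise. Scale back and extend by zero. We obtain $y_{jk}\in\E$ and $u_{jk}$, vanishing outside $\mathcal C_{jk}$, such that
\begin{gather*}
\|\partial_ty_{jk}-\A y_{jk}-\chi_{\omega_2}u_{jk}-f_{jk}\|_{L^2}\leq\eta\|f_{jk}\|_{L^2},\\
\|\partial_ty_{jk}\|_{L^2}+\|y_{jk}\|_{L^2(\V_\eps)}+\|u_{jk}\|_{L^2}\leq C\|f_{jk}\|_{L^2},
\end{gather*}
with $C$ independent of $j$, $k$ and $\eps$. Since $\sum\|f_{jk}\|_{L^2}^2=\|f\|_{L^2}^2$ and the overlap is at most $m_0$, the series $y=\sum y_{jk}$ and $u=\sum u_{jk}$ converge in $\E$ and $L^2(H)$. Their norms are at most $C\|f\|_{L^2}$, and the error $e=y_t-\A y-\chi_{\omega_2}u-f$ satisfies
\[
\|e\|_{L^2}\leq\sqrt{m_0}\,\eta\|f\|_{L^2}=\tfrac12\|f\|_{L^2}.
\]
Repeat the construction with $-e$ in place of $f$, and so on. The resulting pairs decrease geometrically, and their sum satisfies \eqref{eq:i2}.
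\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thick}]
The operator $A_\eps$ satisfies \eqref{eq:critical}, and $\V_\eps\subset D(A_\eps)\subset H$ continuously, with constants independent of $\eps$. By Lemma \ref{lem:global}, $(i_2)$ holds for $\Y=D(A_\eps)$ with $K$ independent of $\eps$. The conclusion follows from \eqref{eq:gammabound} and Theorem \ref{thm:abstract}.
\end{proof}

The same lemma gives uniform stabilization with controls measured in $H^{-1}$. This is the property shown in \cite{ervedoza} to fail when $0\notin\overline{\omega_2}$.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:thick}, for every $\eps\in[0,1]$ and $y_0\in H$ there are a function $u$ vanishing outside $\omega_2$ and a solution of $y'=A_\eps y+u$, $y(0)=y_0$, such that
\[
\|y\|_{L^2(H_0^1(\Om))}+\|u\|_{L^2(H^{-1}(\Om))}\leq C\|y_0\|,
\]
with $C$ independent of $\eps$ and $y_0$.
\end{corollary}

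\begin{proof}
Let $h=e^{t\Delta}y_0$, with Dirichlet conditions, and $f=\rho(A_\eps-\Delta)h$. By \eqref{eq:hardy}, $\|f\|_{L^2}\leq C\|y_0\|$. The operator $\rho A_\eps\rho^{-1}$ has drift $v-2x/\rho^2$ and a potential bounded by $C\rho^{-2}$, so it satisfies \eqref{eq:critical} uniformly. Let $(\tilde y,\tilde u)$ be given by Lemma \ref{lem:global} for this operator and $f$. Put $y=h+\rho^{-1}\tilde y$ and $u=\rho^{-1}\chi_{\omega_2}\tilde u$.

Multiplication by $\rho^{-1}$ is uniformly bounded from $\V_\eps$ to $H_0^1(\Om)$ and, by \eqref{eq:hardy}, from $H$ to $H^{-1}(\Om)$. This gives the estimate. The equation holds away from the origin, hence in $H^{-1}(\Om)$, because $C_c^\infty(\Om\setminus\{0\})$ is dense in $H_0^1(\Om)$.
\end{proof}

\section{The thin case}

We keep the framework of Section 3, but also allow an arbitrary Hilbert space $U$ and a compact $B_2\in L(U,H)$. This covers any finite number of scalar controls, in particular the operator $B_2u=b(\cdot)u$ of \cite{CMR}. A \emph{finite energy solution} on $(0,T)$ is a function $y\in L^2(0,T;H_0^1(\Om))\cap H^1(0,T;H^{-1}(\Om))$ with
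\[
y'=A_0y+B_1w+B_2u,\qquad y(0)=0.
\]

\begin{theorem}\label{thm:thin}
Assume \eqref{eq:coeff}. Suppose that $B_2=\chi_{\omega_2}$ with $\omega_2$ thin, or that $B_2$ is compact.
\begin{enumerate}[(a)]
\item If $\omega_1$ is thick, then for all $w$ outside a meagre subset of $L^2(H)$ there are no $T>0$ and $u\in L^2(0,T;U)$ for which a finite energy solution exists on $(0,T)$.
\item If $\omega_1$ is thick, then $\limsup_{\eps\to0^+}\gamma_\eps^*=\infty$, whatever $\Om_C$ is.
\item There is no stabilizing feedback for $A_0$.
\end{enumerate}
\end{theorem}

We test the equation with adjoint states which concentrate at the scales missed by the control.

\begin{lemma}\label{lem:scales}
Let $B_2$ be as in Theorem \ref{thm:thin} and let $\omega_1$ be thick. There is a sequence $s_n\to0$ with the following property. Suppose that $\psi_n\in L^2(\Om;\mathbb C)$, extended by zero, and that along a subsequence $s_n^{N/2}\psi_n(s_n\,\cdot)\to\Psi$ in $L^2(\R^N)$, with $\Psi\neq0$ a.e. Then, along this subsequence,
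\[
\|B_2^*\psi_n\|\to0,\qquad\liminf\|B_1^*\psi_n\|>0.
\]
\end{lemma}

\begin{proof}
If $B_2$ is compact, any sequence $s_n\to0$ gives the first assertion, since $\psi_n\rightharpoonup0$. If $\omega_2$ is thin, choose $r_n\to0$ with $\theta_n=r_n^{-N}|\omega_2\cap\B_{r_n}|\to0$. Choose $R_n\to\infty$ with $\theta_nR_n^N\to0$, and put $s_n=r_n/R_n$. Then $|(s_n^{-1}\omega_2)\cap\B_{R_n}|\to0$, so the integral of $|\Psi|^2$ over $s_n^{-1}\omega_2$ tends to zero.

For the second assertion, $|(s_n^{-1}\omega_1)\cap\B_1|$ is bounded below by a positive constant. Since $\Psi\neq0$ a.e., so is the integral of $|\Psi|^2$ over this set.
\end{proof}

Let $\mathcal S=\Delta+\lambda|x|^{-2}$, $\nu=\sqrt{\lambda-H_N}>0$ and
\[
\Phi(x)=c_\nu|x|^{1-N/2}K_{i\nu}\big(e^{i\pi/8}|x|\big),\qquad\|\Phi\|_{L^2(\R^N)}=1,
\]
where $K_{i\nu}$ is the modified Bessel function. Bessel's equation and the expansions of $K_{i\nu}$ at zero and infinity \cite[Chapter 10]{NIST} give, for $x\neq0$,
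\begin{equation}\label{eq:Phi}
\mathcal S\Phi=e^{i\pi/4}\Phi,\qquad|\Phi|+|x||\nabla\Phi|\leq C|x|^{1-N/2}e^{-|x|/2}.
\end{equation}
The bound near the origin holds because the order $i\nu$ is imaginary and nonzero. By analyticity, $\Phi\neq0$ a.e. Fix $\zeta\in C_c^\infty(\Om)$ equal to $1$ near $0$, and put $\phi_k(x)=k^{N/2}\zeta(x)\Phi(kx)$ for real $k\geq1$.

\begin{lemma}\label{lem:bessel}
Let $B_1$ and $B_2$ be any bounded operators. Suppose that there are $T,\gamma,K>0$ such that every $w\in L^2(H)$ admits a control and a finite energy solution on $(0,T)$ with
\[
\|u\|_{L^2(0,T;U)}\leq\gamma\|w\|_{L^2},\qquad\|\nabla y\|_{L^2(0,T;H)}\leq K\|w\|_{L^2}.
\]
Then $\|B_1^*\phi_k\|\leq\gamma\|B_2^*\phi_k\|+o(1)$ as $k\to\infty$.
\end{lemma}

\begin{proof}
By treating real and imaginary parts separately, the hypothesis extends to complex $w$ with the same constants. Put $\mu=k^2e^{i\pi/4}$ and $\beta=(2\re\mu)^{1/2}$. For a complex $g$ with $\|g\|=1$, take $w(t)=\beta e^{-\bar\mu t}g$, so that $\|w\|_{L^2}=1$. Let $(y,u)$ be the corresponding pair. All estimates below are uniform in $g$.

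Let $\vartheta$ be smooth, $0\leq\vartheta\leq1$, equal to $1$ on $[0,T/2]$ and to $0$ near $T$. Define
\[
Y=\int_0^T\beta e^{-\mu t}\vartheta y\,dt,\qquad\hat u=\int_0^T\beta e^{-\mu t}\vartheta u\,dt.
\]
Then $\|\nabla Y\|\leq K$ and $\|\hat u\|\leq\gamma$. Integrating the equation against $\beta e^{-\mu t}\vartheta$, we get
\begin{equation}\label{eq:laplace}
(\mu-\mathcal S)Y-aY-v\cdot\nabla Y=B_1g+B_2\hat u+e_k,\qquad\|e_k\|\to0.
\end{equation}
Indeed, the error comes only from $t\geq T/2$, where $\beta e^{-\mu t}$ is exponentially small. Test \eqref{eq:laplace} with $\bar Y$ and take the imaginary part. As $\langle\mathcal SY,\bar Y\rangle$ is real, we obtain $k^2\|Y\|^2\leq C\|Y\|$. Together with \eqref{eq:hardy}, this gives
\begin{equation}\label{eq:Ysmall}
\|Y\|\leq Ck^{-2},\qquad\big\||x|^{-1/2}Y\big\|\leq\|Y\|^{1/2}\big\||x|^{-1}Y\big\|^{1/2}\leq Ck^{-1}.
\end{equation}

Next, test \eqref{eq:laplace} with $\xi(x/s)\phi_k$, where $\xi$ is smooth, vanishes on $\B_1$ and equals $1$ outside $\B_2$. Move all derivatives onto the test function. By \eqref{eq:Phi}, the terms containing derivatives of $\xi$ are bounded by
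\[
C_k\int_{s<|x|<2s}|Y|\,|x|^{-1-N/2}dx\leq C_k\big\||x|^{-1}Y\big\|_{L^2(\B_{2s})},
\]
which tends to zero with $s$. Consequently,
\[
\int_\Om(B_1g+B_2\hat u+e_k)\phi_k\,dx=\int_\Om Y\big[(\mu-\mathcal S)\phi_k+(\nabla\cdot v-a)\phi_k+v\cdot\nabla\phi_k\big]dx.
\]
By \eqref{eq:Phi}, $\|(\mu-\mathcal S)\phi_k\|\to0$ and $\||x|^{1/2}\nabla\phi_k\|\leq Ck^{1/2}$. In view of \eqref{eq:Ysmall}, the right-hand side is $O(k^{-1/2})$. Since $B_1$ and $B_2$ are real operators, taking the supremum over $g$ proves the lemma.
\end{proof}

For $\eps>0$ we use the concentration of the most unstable mode, as in \cite{ervedoza}, but we need it at the precise scale $\eps$. The adjoint operator $\Delta-v\cdot\nabla+\lambda\rho^{-2}+a-\nabla\cdot v$ has bounded coefficients. It therefore has a real principal Dirichlet eigenvalue $\mu_\eps$, with an eigenfunction $\psi_\eps>0$ which belongs to $W^{2,q}(\Om)$ for all $q<\infty$ \cite{BNV}. We normalize $\|\psi_\eps\|=1$ and put $\Psi_\eps(x)=\eps^{N/2}\psi_\eps(\eps x)$, extended by zero.

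\begin{lemma}\label{lem:mode}
There is $c>0$ such that $\mu_\eps\geq c\eps^{-2}$ for small $\eps$. Every sequence $\eps\to0$ has a subsequence along which $\Psi_\eps$ converges in $L^2(\R^N)$ to a positive function.
\end{lemma}

\begin{proof}
For $f\in C_c^\infty(\Om)$, test the eigenvalue equation with $f^2/\psi_\eps$. Completing the square in $f\nabla\log\psi_\eps$, we find
\[
\mu_\eps\int_\Om f^2dx\geq\int_\Om\Big[(\lambda\rho^{-2}+a-\nabla\cdot v)f^2-\big|\nabla f+\tfrac12vf\big|^2\Big]dx.
\]
By the optimality of $H_N$, monotone convergence and a dilation, there is $f_0\in C_c^\infty(\R^N)$ with $\lambda\int f_0^2/(1+|x|^2)\,dx>\int|\nabla f_0|^2dx$. The choice $f=f_0(x/\eps)$ gives $m_\eps:=\eps^2\mu_\eps\geq c>0$ for small $\eps$.

In $\eps^{-1}\Om$ we have
\[
m_\eps\Psi_\eps=\Delta\Psi_\eps-\eps v(\eps x)\cdot\nabla\Psi_\eps+\Big(\frac{\lambda}{1+|x|^2}+O(\eps^2)\Big)\Psi_\eps.
\]
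Test with $\xi^2\Psi_\eps$, where $|\xi|,|\nabla\xi|\leq1$, and integrate the convection term by parts. This gives
\[
\int\big(m_\eps\xi^2\Psi_\eps^2+|\nabla(\xi\Psi_\eps)|^2\big)dx=\int\Big(|\nabla\xi|^2+\frac{\lambda\xi^2}{1+|x|^2}\Big)\Psi_\eps^2\,dx+O(\eps).
\]
With $\xi=1$, we see that $m_\eps$ is bounded and that $\Psi_\eps$ is bounded in $H^1(\R^N)$. With $\xi=\min(1,|x|/R)$, $R\geq1$, we get
\[
c\int_{|x|>R}\Psi_\eps^2\,dx\leq\frac{1+\lambda}{R^2}+O(\eps).
\]
By Rellich's theorem, along a subsequence $m_\eps\to m$ and $\Psi_\eps\to\Psi$ in $L^2(\R^N)$. The limit is nonnegative, has norm $1$ and solves $\Delta\Psi+\lambda(1+|x|^2)^{-1}\Psi=m\Psi$. It is positive by the strong maximum principle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thin}]
(a) For fixed $T$, the triples $(w,u,y)$ with $y$ a finite energy solution on $(0,T)$ form a Hilbert space. By the open mapping theorem, the map $(w,u,y)\mapsto w$ either has meagre range or is onto and open. In the second case, Lemma \ref{lem:bessel} applies. For $k=1/s_n$, its conclusion contradicts Lemma \ref{lem:scales} with $\Psi=\Phi$. So the range is meagre, and we take the union over $T=1,1/2,1/3,\dots$

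(b) Let $\eps$ be small and let $\gamma$ be attainable for $A_\eps$. The function $p=e^{-\mu_\eps t}\psi_\eps$ belongs to $H^1(\R_+;H)$ and solves $p'+A_\eps^*p=0$. Identity \eqref{eq:duality}, with $w=B_1^*p$, gives
\[
\|B_1^*\psi_\eps\|\leq\gamma\|B_2^*\psi_\eps\|.
\]
By Lemmas \ref{lem:scales} and \ref{lem:mode}, $\gamma_\eps^*\to\infty$ along a subsequence of $\eps=s_n$.

(c) A stabilizing feedback would give $(i_2)$, contrary to (a) with $\omega_1=\Om$.
\end{proof}

It also follows that, for $\eps=0$, the feedback of Theorem \ref{thm:thick} cannot be bounded on $H$. Otherwise $\Lambda_{\tilde F}-B_2\tilde F$, a restriction of $A_0$, would generate an analytic semigroup. Every source in $L^2(H)$ would then have a finite energy solution without control, contrary to (a) with $B_2=0$ and $\omega_1=\Om$.

\section{The conical case}

We return to $B_2=\chi_{\omega_2}$. When both sets have a density at the origin, as cones do, Lemma \ref{lem:bessel} gives a lower bound for the optimal level which does not depend on $\lambda$, $a$ or $v$.

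\begin{theorem}\label{thm:level}
Assume \eqref{eq:coeff}, and suppose that the limits $d_i=\lim_{r\to0}|\omega_i\cap\B_r|/|\B_r|$, $i=1,2$, exist and are positive. Then
\[
\gamma_0^*\geq\sqrt{d_1/d_2}.
\]
Suppose in addition that $\Om=\B_R$, $a=0$, $v=0$, $H_N<\lambda<N^2/4$, and that $\omega_1,\omega_2$ are intersections of $\Om$ with cones of vertex $0$. Then $(\gamma_0^*)^2\leq d_1/d_2+CR^4$, with $C$ independent of $R$, and $\gamma_0^*=\sqrt{d_1/d_2}$ if $\Om_C=\emptyset$.
\end{theorem}

\begin{proof}
The function $|\Phi|^2$ is radial and integrable, so it is an $L^1$ limit of linear combinations of characteristic functions of balls $\B_r$. Hence $\|\chi_{\omega_i}\phi_k\|^2\to d_i$. Lemma \ref{lem:bessel} applies to every attainable $\gamma$ and gives the lower bound.

For the upper bound, let $\Pi$ be the orthogonal projection onto radial functions, and set
\[
u=-d_2^{-1}\chi_{\omega_2}\Pi(\chi_{\omega_1}w).
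\]
Then $\|u\|^2=d_2^{-1}\|\Pi(\chi_{\omega_1}w)\|^2\leq(d_1/d_2)\|w\|^2$, and the total source $\chi_{\omega_1}w+\chi_{\omega_2}u$ belongs to $\ker\Pi$. Inequality \eqref{eq:hardy} holds with the radial derivative in place of the gradient, and the first nonzero eigenvalue of the unit sphere is $N-1$. Therefore
\[
\|\nabla y\|^2\geq(H_N+N-1)\big\||x|^{-1}y\big\|^2=\frac{N^2}{4}\big\||x|^{-1}y\big\|^2,\qquad y\in H_0^1(\Om)\cap\ker\Pi.
\]
Since $A_0$ commutes with $\Pi$, the part of $-A_0$ in $\ker\Pi$ is self-adjoint and bounded below by $cR^{-2}$, with $c>0$ independent of $R$. The corresponding solution lies in $\E$, depends boundedly on $w$, and satisfies $\|y\|_{L^2}\leq CR^2\|w\|_{L^2}$. Both assertions follow.
\end{proof}

\section{The nonlinear case}

Let $\Om=\B_1\subset\R^3$. The Gelfand equation $\Theta_t=\Delta\Theta+2e^\Theta$, with zero boundary values, has the singular steady state $\Theta_*=-2\log|x|$. Peral and V\'azquez \cite{PV} showed that no other solution can lie above $\Theta_*$, even for a short time. With a disturbance and a control, the difference $y=\Theta-\Theta_*$ solves
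\begin{equation}\label{eq:gelfand}
y_t=\Delta y+\frac{2}{|x|^2}(e^y-1)+\chi_{\omega_1}w+\chi_{\omega_2}u,\qquad y|_\Gamma=0,\qquad y(0)=y_0.
\end{equation}
The linear part is $A=\Delta+2|x|^{-2}$, and $2>H_3=1/4$. If $\omega_2$ is thick, Lemma \ref{lem:global} allows us to apply Theorem \ref{thm:abstract} with $\Y=\V_0$. Let $\gamma^\sharp<\infty$ be the optimal level for this choice of $\Y$.

\begin{theorem}
Let $\omega_2$ be thick, let $\gamma>\gamma^\sharp$, and let $\tilde F$ be the corresponding feedback. There are $s_0,C>0$ such that, whenever
\[
s:=\|y_0\|_{\V_0}+\|w\|_{L^2(H)}+\|w\|_{L^5(H)}\leq s_0,
\]
problem \eqref{eq:gelfand} with $u=\tilde F(y-e^{-t}y_0)$ has a bounded global solution $y\in L^2(\V_0)\cap H^1(\R_+;H)$. Moreover,
\[
\lim_{t\to\infty}\|y(t)\|_{L^\infty(\Om)}=0,\qquad\|z\|_{L^2}\leq\gamma\|w\|_{L^2}+C\|y_0\|_{\V_0}.
\]
\end{theorem}

The admissible data include small positive multiples of any nonnegative function in $C_c^\infty(\Om\setminus\{0\})$, for which $\Theta$ starts above $\Theta_*$.

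\begin{proof}
Put $g(y)=2|x|^{-2}(e^y-1-y)$. If $\|y_1\|_{L^\infty},\|y_2\|_{L^\infty}\leq r\leq1$, the mean value theorem gives
\begin{equation}\label{eq:lip}
\|g(y_1)-g(y_2)\|\leq4r\big\||x|^{-2}(y_1-y_2)\big\|\leq4r\|y_1-y_2\|_{\V_0}.
\end{equation}
With $\Lambda=\Lambda_{\tilde F}$ and $\xi=y-e^{-t}y_0$, the problem becomes
\begin{equation}\label{eq:xi}
\xi'=\Lambda\xi+B_1w+e^{-t}(Ay_0+y_0)+g(\xi+e^{-t}y_0),\qquad\xi(0)=0.
\end{equation}
Let $\E_q$ be the space of $\xi\in L^q(D(\Lambda))\cap W^{1,q}(\R_+;H)$ with $\xi(0)=0$. We have $D(\Lambda)\subset\V_0\subset H^2(\Om)$ continuously. By the trace theorem \cite[Theorem III.4.10.2]{amann}, $\E_5$ embeds in the space of continuous functions of $t$, vanishing at infinity, with values in
\[
(L^2(\Om),H^2(\Om))_{4/5,5}=B^{8/5}_{2,5}(\Om)\subset L^\infty(\Om).
\]
The last inclusion holds because $8/5>3/2$.

Define a map on $\E_2\cap\E_5$ by solving \eqref{eq:xi} with the argument of $g$ frozen. By \eqref{eq:maxreg} and \eqref{eq:lip}, for a suitable $C_0$ and all small $s$, it sends the ball of radius $C_0s$ into itself, with Lipschitz constant $O(s)$. Its fixed point gives a solution with $\|y(t)\|_{L^\infty}\leq Cs$ and $\|y(t)\|_{L^\infty}\to0$.

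Using \eqref{eq:maxreg} with $q=2$ and \eqref{eq:lip}, and absorbing the term $Cs\|\xi\|_{\E_2}$, we obtain
\[
\|\xi\|_{\E_2}\leq C\big(\|w\|_{L^2}+\|y_0\|_{\V_0}\big),\qquad\|g(y)\|_{L^2}\leq Cs\big(\|w\|_{L^2}+\|y_0\|_{\V_0}\big).
\]
Hence $\|z\|_{L^2}\leq(\|G_{\tilde F}\|+Cs)\|w\|_{L^2}+C\|y_0\|_{\V_0}$. Since $\|G_{\tilde F}\|<\gamma$, the conclusion follows for $s_0$ small enough.
\end{proof}

\end{document}
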